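\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[left=2.05cm,right=2.05cm,top=2.95cm,bottom=2.8cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ef}{E_{\mathrm{fact}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
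\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Cube-Root Fluctuations and Resonant Targets for \\ Masked Diffusions with a Fixed Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A masked diffusion model that generates $N$ tokens in $K$ steps incurs a factorization error, whose average over a random order is determined by the information profile of the target. Lavenant and Zanella suggested drawing the order once and keeping it, and left open whether the error of that single order concentrates, perhaps under assumptions on the profile. We determine its worst-case fluctuations. For Lipschitz profiles they have order $\min\{N/K,(N^2/K)^{1/3}\}$, and a deviation of size $\eps N/K$, with $\eps\le1$, has probability at most $4\exp(-c\eps^3N/K^2)$. Both bounds are attained, above and below the mean, by targets with an exactly linear profile, and also by targets on a four-letter alphabet. As a consequence, the known scaling limit of the average error holds for a fixed order and all regular targets if and only if $K=o(\sqrt N)$. Beyond this threshold the obstruction is a resonance between the target and the block sizes: every $K$ has a resonant target, but a given target resonates with a vanishing fraction of the values of $K$.
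\end{abstract}

\section{Set-up, background and objectives}

Let $\pi$ be a probability distribution on $\sX^N$, with $\sX$ a finite set of tokens. Masked diffusion models \citep{austin2021,shi2024,sahoo2024} sample $\bx\sim\pi$ approximately by filling in several coordinates at a time. A \emph{schedule} is an ordered partition $\bz=(z_1,\dots,z_K)$ of $[N]=\{1,\dots,N\}$. At step $k$ the coordinates in $z_k$ are drawn independently, each from its conditional law given the coordinates in $\bz_{<k}=z_1\cup\dots\cup z_{k-1}$. The cost is $K$ evaluations of a model for these conditionals. We follow the formulation and notation of \citet{LZ}, and write $H$ and $I$ for entropy and mutual information under $\pi$.

\paragraph{The error of a schedule}
Suppose the conditionals are exact and the same $\bz$ is used for every sample. By the chain rule, the relative entropy of $\pi$ with respect to the output law is equal to the \emph{factorization error}
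\[
E(\bz)=\sum_{k=1}^K\Big(\sum_{i\in z_k}H(x_i|\bx_{\bz_{<k}})-H(\bx_{z_k}|\bx_{\bz_{<k}})\Big).
\]
Inexact conditionals add a non-negative learning error, which we do not study.

\paragraph{Random orders and the information profile}
Fix integers $0=a_0\le a_1\le\dots\le a_K=N$, and let $s_{\max}=\max_k(a_k-a_{k-1})$. Throughout, $\sigma$ is a uniformly random permutation of $[N]$ and
\[
z_k=\{\sigma_{a_{k-1}+1},\dots,\sigma_{a_k}\},\qquad S_n=\{\sigma_1,\dots,\sigma_n\},\qquad \Ef=\E[E(\bz)].
\]
The symbols $\E$, $\Pr$ and $\Var$ refer to $\sigma$ unless stated otherwise. The \emph{information profile} of $\pi$ is $f(n)=-\E[H(x_{\sigma_{n+1}}|\bx_{S_n})]$, for $0\le n<N$. Its increments $\Delta f(n)=f(n)-f(n-1)$ are non-negative and sum to $D(\pi)=\frac1N\sum_iI(x_i;\bx_{-i})$. With $r(n)=\min\{a_k:a_k\ge n\}$ and $\rho(n)=r(n)-n$, Lemmas 6 and 8 and Theorem 7 of \citep{LZ} read
\begin{equation}\label{eq:mean}
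\Ef=\sum_{n=1}^{N-1}\rho(n)\Delta f(n)\le(s_{\max}-1)D(\pi).
\end{equation}
This formula is the basis for optimizing the block sizes. For smooth profiles it gives a scaling limit of order $D(\pi)N/K$, recalled in Section~\ref{sec:scaling}.

\paragraph{Keeping the order fixed}
If $\sigma$ is drawn before training and never changed, only $N$ conditionals have to be learned. The sampler then incurs $E(\bz)$ rather than its mean. In \citep[Sec.~4.4]{LZ} this quantity is controlled by Markov's inequality, and the authors anticipate stronger concentration as $N$ and $K$ grow, possibly after restricting the information profile.

\paragraph{Objective and Contributions}
\emph{We ask how far the guarantee for a fixed order can be improved: when is \eqref{eq:mean} the error of the order that was actually drawn, and how large can the discrepancy be?}

Our bounds involve the parameters
\[
B=\max_iI(x_i;\bx_{-i})\le\log|\sX|,\qquad \Lambda=\max\Big\{B,\;N\max_n\Delta f(n)\Big\}.
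\]
For blocks of size about $N/K$, we show that the largest possible standard deviation of $E(\bz)$ has order
\begin{equation}\label{eq:rate}
\Lambda\cdot\min\Big\{\frac NK,\ \Big(\frac{N^2}{K}\Big)^{1/3}\Big\}.
\end{equation}
The upper bound comes with a two-sided inequality whose exponent is cubic in the deviation (Theorem~\ref{thm:upper}). The lower bound matches this exponent in both tails. It holds for any prescribed profile whose slope is bounded above and below, so further smoothness of the profile cannot improve \eqref{eq:rate} (Theorem~\ref{thm:lower}). It also holds with $|\sX|=4$ (Theorem~\ref{thm:four}).

The two terms of \eqref{eq:rate} cross at $K=\sqrt N$, and from there on the fluctuations can be as large as the mean. Thus the anticipated concentration holds for $K=o(\sqrt N)$ and fails otherwise. For a given target, however, it holds for almost all values of $K$ on both sides of the threshold (Theorem~\ref{thm:scaling}).

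\paragraph{Related work}
The mean error was bounded by \citet{li2025} and computed exactly in \citep{LZ,chen2025}. Versions for random block sizes appear in \citep{secchi2026,wainwright2026}, and \citet{sheriff2026} bounds the mean from below for a Markov chain. The works \citep{li2026,wu2026} concern the mixture obtained by redrawing the schedule for each sample, which is a different quantity. We know of no earlier work that identifies the size of $E(\bz)-\Ef$.

Several of our tools are borrowed. The smoothing argument for the upper bound is modelled on \citet{bobkov2010}, who obtain cubic exponents for empirical distribution functions under a log-Sobolev inequality. Products with Reed--Solomon codes were used to shape information profiles in \citep[Sec.~4]{chen2025}, and random codebooks appear in the query lower bounds of \citep{chenwang2026}. The averaging over $K$ is the argument behind Wiener's lemma on Fourier coefficients of measures \citep[Ch.~I]{katznelson}.

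\section{Error decomposition}\label{sec:decomp}

We begin with a version of \eqref{eq:mean} for a single order. Let $\sF_n$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_n$. For $t\in[N]$ let $\ell(t)=\max\{a_k:a_k<t\}$ be the number of tokens revealed before the block containing position $t$. For $i\notin S$ set
\[
T(S)=\sum_{j\in S}H(x_j)-H(\bx_S),\qquad u_i(S)=T(S\cup\{i\})-T(S)=I(x_i;\bx_S).
\]
The function $u_i$ is non-decreasing in $S$ and takes values in $[0,B]$. The chain rule gives
\begin{equation}\label{eq:chain}
E(\bz)=\sum_{t=1}^N\big(u_{\sigma_t}(S_{t-1})-u_{\sigma_t}(S_{\ell(t)})\big).
\end{equation}
The information that the $n$-th token brings to a typical masked token is
\[
\xi_n=\frac1{N-n}\sum_{i\notin S_n}\big(u_i(S_n)-u_i(S_{n-1})\big)\ge0,\qquad 1\le n\le N-1.
\]
It satisfies $\E[\xi_n]=\Delta f(n)$. For a function $\psi$ on $[N]$ we write $X(\psi)=\sum_{n=1}^{N-1}\psi(n)\xi_n$, so that $\Ef=\E[X(\rho)]$.

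\begin{proposition}\label{prop:decomp}
The difference $E(\bz)-X(\rho)$ is a sum of at most $N$ martingale differences, each bounded by $B$ in absolute value. Its second moment is at most $B\,\Ef$.
\end{proposition}

\begin{proof}
For $i\notin S_{t-1}$ let $h_t(i)=u_i(S_{t-1})-u_i(S_{\ell(t)})\in[0,B]$, and let $\bar h_t$ be its average over such $i$. The variables $y_t=h_t(\sigma_t)-\bar h_t$ are martingale differences, with $y_N=0$. At the first position of a block $\bar h_t=0$. If $t<r(t)$, averaging $h_{t+1}(i)=h_t(i)+u_i(S_t)-u_i(S_{t-1})$ over $i\notin S_t$ gives
\[
\bar h_{t+1}=\bar h_t-\frac{y_t}{N-t}+\xi_t .
\]
This increment enters $\rho(t)$ of the terms $\bar h_{t'}$. Hence, by \eqref{eq:chain},
\[
E(\bz)=\sum_t(\bar h_t+y_t)=X(\rho)+\sum_{t=1}^{N-1}\Big(1-\frac{\rho(t)}{N-t}\Big)y_t .
\]
The coefficients are deterministic and lie in $[0,1]$. Finally $|y_t|\le B$ and $\E[y_t^2]\le B\,\E[h_t(\sigma_t)]$, and the last expectations sum to $\Ef$.
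\end{proof}

We also need the total mass of $\xi$. Put $\phi_n=\frac1{N-n}\sum_{i\notin S_n}u_i(S_n)\in[0,B]$ and $\zeta_n=u_{\sigma_n}(S_{n-1})-\phi_{n-1}$. The $\zeta_n$ are martingale differences bounded by $B$, and the same averaging gives
\begin{equation}\label{eq:phi}
\xi_n=\phi_n-\phi_{n-1}+\frac{\zeta_n}{N-n},\qquad\phi_0=0.
\end{equation}
Summing over $n$, we obtain
\begin{equation}\label{eq:mass}
\sum_{n>t}\E[\xi_n|\sF_{t-1}]\le B\qquad\text{and}\qquad\Big\|\sum_n\xi_n\Big\|_{L^2}\le3B.
\end{equation}

\section{Upper bounds on the fluctuations}

\begin{theorem}\label{thm:upper}
Let $\pi$ and the sizes be arbitrary, and write $s=s_{\max}$. For every $0<w\le s$,
\begin{equation}\label{eq:upper}
\Pr\big(|E(\bz)-\Ef|>25\Lambda w\big)\le4\exp\Big(-\frac{w^3}{384\,Ns}\Big).
\end{equation}
Moreover $\Var(E(\bz))^{1/2}\le C\Lambda\min\{s,(Ns)^{1/3}\}$ for a universal constant $C$.
\end{theorem}

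The weight $\rho$ is a sawtooth, with a jump at the start of each block. We will squeeze it between smoother weights and apply the next lemma, proved in Appendix~\ref{app:aux}. The lemma bounds the fluctuations of $X(\psi)$ by the increments of $\psi$ alone.

\begin{lemma}\label{lem:linear}
Let $\psi:[N]\to\R$ satisfy $\psi(N)=0$, and set $c_n=\psi(n)-\psi(n+1)$. The martingale differences $m_t=\E[X(\psi)|\sF_t]-\E[X(\psi)|\sF_{t-1}]$ satisfy $|m_t|\le4B\max_n|c_n|$ and
\[
V:=\sum_{t=1}^{N-1}\E[m_t^2|\sF_{t-1}]\le8B\sum_{t=1}^{N-1}\sum_{n=t}^{N-2}c_n^2\,\E[\xi_{n+1}|\sF_{t-1}]+32B^2\sum_{n=1}^{N-1}c_n^2 .
\]
In particular $\Var(X(\psi))\le40\Lambda^2\sum_nc_n^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\Lambda=0$ then $E(\bz)=0$. Otherwise we divide all entropies by $\Lambda$, so that $B\le1$ and $\E[\xi_n]\le1/N$. We may assume $w\ge1$, as \eqref{eq:upper} is trivial otherwise.

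\underline{1st step: smoothing the sawtooth.}
Define $\chi(n)=\sum_{t=1}^Ne^{-|n-\ell(t)|/w}$. We have $t-s\le\ell(t)\le t-1$ and $\sum_{j\ge1}e^{-j/w}\le w$. Therefore
\[
\chi(n)\le s+2w\le3s,\qquad\chi(N)\le w,\qquad\sum_n\chi(n)\le3wN,\qquad\E[X(\chi)]\le3w .
\]
Since $\rho(n)=\sum_t\one\{n>\ell(t)\}-n$, the functions
\[
\psi_+(n)=\sum_t\min\{1,e^{(n-\ell(t))/w}\}-n,\qquad
\psi_-(n)=\Big(\sum_t\big(1-e^{-(n-\ell(t))/w}\big)_+-n\Big)_+
\]
satisfy $\rho-\chi\le\psi_-\le\rho\le\psi_+\le\rho+\chi$. As $\xi\ge0$, it follows that
\begin{equation}\label{eq:sandwich}
X(\psi_-)-\E[X(\psi_-)]-3w\le X(\rho)-\Ef\le X(\psi_+)-\E[X(\psi_+)]+3w .
\end{equation}
Let also $\psi_0=(\chi-w)_+$. All three functions $\psi_+,\psi_-,\psi_0$ vanish at $N$. When $n$ increases by one, the $t$-th summand in $\chi$, $\psi_+$ or $\psi_-$ changes by at most $(e^{1/w}-1)e^{-|n+1-\ell(t)|/w}$, and in $\psi_\pm$ the change is non-negative. Using $e^{1/w}-1\le2/w$, we get for all three functions $|c_n|\le\frac2w\max\{w,\chi(n+1)\}$. Hence
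\begin{equation}\label{eq:cn}
|c_n|\le\frac{6s}w,\qquad c_n^2\le\frac{12s}{w^2}\big(w+\psi_0(n+1)\big),\qquad\sum_nc_n^2\le\frac{48sN}w .
\end{equation}

\underline{2nd step: a closed inequality for the Laplace transform.}
Let $\psi$ be any of the three functions and $M=X(\psi)-\E[X(\psi)]$. Lemma~\ref{lem:linear}, \eqref{eq:mass} and \eqref{eq:cn} give
\[
|m_t|\le\frac{24s}w,\qquad V\le\frac{96sN}{w^2}(17w+\bar X),\qquad\text{where }\bar X=\frac1N\sum_{t=1}^N\E[X(\psi_0)|\sF_{t-1}].
\]
Take $\lambda=w^2/(384sN)$. Then $2\lambda|m_t|\le w/(8N)\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$, applied to each $m_t$ in turn, yields $\E[e^{\pm2\lambda M-4\lambda^2V}]\le1$. Write $G=\log\E[e^{\lambda X(\psi_0)}]$. By Jensen's inequality $\log\E[e^{\lambda\bar X}]\le G$. By Cauchy--Schwarz and $4\lambda V\le17w+\bar X$,
\begin{equation}\label{eq:closed}
\log\E[e^{\pm\lambda M}]\le\tfrac12\log\E[e^{4\lambda^2V}]\le\tfrac12(17\lambda w+G).
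\end{equation}
For $\psi=\psi_0$ this reads $G\le3\lambda w+\frac12(17\lambda w+G)$, so $G\le23\lambda w$. The right-hand side of \eqref{eq:closed} is thus at most $20\lambda w$.

\underline{3rd step: conclusion.}
Chernoff's bound for $\psi_\pm$ and \eqref{eq:sandwich} give $\Pr(|X(\rho)-\Ef|>24w)\le2e^{-\lambda w}$. Proposition~\ref{prop:decomp} and Azuma's inequality give $\Pr(|E(\bz)-X(\rho)|>w)\le2e^{-w^2/(2N)}\le2e^{-\lambda w}$. This proves \eqref{eq:upper}.

For the variance, note that $\|E(\bz)-X(\rho)\|_{L^2}\le\sqrt s$, by Proposition~\ref{prop:decomp} and \eqref{eq:mean}. If $s^2<N$ we use $\|X(\rho)\|_{L^2}\le3s$, from \eqref{eq:mass}. If $s^2\ge N$ we take $w=(Ns)^{1/3}\in[\sqrt s,s]$. Lemma~\ref{lem:linear} and \eqref{eq:cn} give $\Var(X(\psi_\pm))\le1920\,w^2$, and we conclude by \eqref{eq:sandwich}.
\end{proof}

The cube root comes from balancing two terms. Rounding the teeth over $w$ positions changes the mean by at most order $w$, and leaves fluctuations of at most order $\sqrt{Ns/w}$. The next section shows that some targets saturate both estimates at once.

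\begin{remark}\label{rem:pair}
The parameter $B$ cannot be dropped from $\Lambda$. Let $x_1=x_2$ be uniform and the other tokens independent. The profile is exactly linear, but $E(\bz)=0$ unless tokens $1$ and $2$ share a block, which has probability at most $s_{\max}/N$.
\end{remark}

\section{Lower bounds and resonant targets}

Write $\bar s=N/K$. Given an integer $\Gamma\ge1$, we call the sizes \emph{$\Gamma$-balanced} if $s_{\max}\le\min\{\Gamma\bar s,N/8\}$.

\begin{theorem}\label{thm:lower}
For each $\Gamma$ there are constants $c,C,s_0>0$ with the following property. Take $\Gamma$-balanced sizes with $\bar s\ge s_0$, a number $\eps\in(0,1]$, and rationals $\kappa_1,\dots,\kappa_{N-1}\ge1/(\Gamma N)$ summing to one. Then there exist a finite set $\sX$ and a distribution $\pi$ on $\sX^N$, with uniform marginals, such that
\[
D(\pi)=\tfrac12\log|\sX|,\qquad\Delta f(n)=\kappa_nD(\pi)\quad\text{for all }n,
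\]
and, for each of the two signs,
\begin{equation}\label{eq:lower}
\Pr\Big(\pm\big(E(\bz)-\Ef\big)\ge c\,\eps\,\frac NK\,D(\pi)\Big)\ge\exp\Big(-C\Big(1+\frac{\eps^3N}{K^2}\Big)\Big).
\end{equation}
\end{theorem}

The choice $\kappa_n=1/(N-1)$ gives an exactly linear profile and $\Lambda\le2D(\pi)$. Then \eqref{eq:lower} matches \eqref{eq:upper} up to constants, and $\eps=\min\{1,(K^2/N)^{1/3}\}$ gives a standard deviation of order \eqref{eq:rate}.

\subsection{Mixtures of thresholds}

For any set function $T$, and distinct $i,j\notin S$, let
\[
\nabla_{ij}T(S)=T(S\cup\{i,j\})-T(S\cup\{i\})-T(S\cup\{j\})+T(S).
\]
When $T$ comes from $\pi$, this is $I(x_i;x_j|\bx_S)$. Telescoping in \eqref{eq:chain} shows that the error and the slope of the profile are the linear functionals
\begin{equation}\label{eq:functionals}
E_T(\bz)=\sum_{n<t\le r(n)}\nabla_{\sigma_n\sigma_t}T(S_{n-1}),\qquad\Delta f_T(n)=\E\big[\nabla_{\sigma_n\sigma_{n+1}}T(S_{n-1})\big].
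\end{equation}
We use these definitions, and the equivalent form \eqref{eq:chain}, for arbitrary $T$. Given $A\subseteq[N]$ and $1\le k\le|A|$, define the \emph{threshold} $T_{A,k}(S)=(|S\cap A|-k)_+$, and write $Y_n=|S_n\cap A|$.

\begin{lemma}\label{lem:threshold}
For $T=T_{A,k}$ we have
\[
E_T(\bz)=e_k:=\min\{Y_{a_l}:Y_{a_l}\ge k\}-k,\qquad\Delta f_T(n)=\Pr(\sigma_n,\sigma_{n+1}\in A,\ Y_n=k).
\]
Moreover, let $T_0$ be a combination of thresholds with non-negative rational weights of sum at most one. Then some $\pi$ with uniform marginals, on some finite alphabet, has $T=\log|\sX|\cdot T_0$.
\end{lemma}

\begin{proof}
For a threshold, $u_i(S)=\one\{i\in A,\ |S\cap A|\ge k\}$. So \eqref{eq:chain} counts the elements of $A$ that follow the $k$-th element of $A$ within its block, and there are $e_k$ of them. Both formulas follow.

Let $\mathbb F$ be a finite field with at least $N$ elements. On $A$, place the values at distinct points of a uniform polynomial of degree less than $k$. Outside $A$, place independent uniform symbols. This Reed--Solomon law has $T=\log|\mathbb F|\cdot T_{A,k}$. Now take $\sX=\mathbb F^M$, with $M$ a common denominator of the weights. Use $M$ independent layers, giving each threshold its share of them and leaving the remaining layers uniform.
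\end{proof}

If $k$ is close to the mean of $Y_{a_j}$, then $e_k$ is small when $Y_{a_j}\ge k$, and counts almost all of $A\cap z_{j+1}$ otherwise. We will place thresholds near most block boundaries and use \emph{the same set} $A$ for all of them. A single excursion of $Y$ then moves all their errors in the same direction.

The next lemma, proved in Appendix~\ref{app:aux}, bounds the probability of such an excursion. Write
\[
m=|A|,\qquad p=m/N,\qquad v=\min\{m,N-m\},\qquad W_n=Y_n-pn,\qquad W^*=\max_n|W_n| .
\]

\begin{lemma}\label{lem:tube}
We have $\E[(W^*)^2]\le16v$. If $d$ is a positive integer with $\sqrt{32v}\le d\le v/50$, then each of the events
\[
\Omega_\pm=\{2d\le\pm W_n\le6d\ \text{ for all }N/8\le n\le7N/8\}
\]
has probability at least $\exp(-1200d^2/v)$.
\end{lemma}

\subsection{The construction}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=1000\Gamma$ and $R=\bar s^2/N=N/K^2$.

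\underline{1st step: the parameters.}
We claim that there are integers $m,d$ such that
\begin{equation}\label{eq:param}
L\sqrt v\le d\le\frac{\min\{v,p\bar s\}}L,\qquad d\ge\frac{p^2\bar s}{21L},\qquad p\ge\frac{\max\{\eps,N^{-1/3}\}}3,\qquad\frac{d^2}v\le108L^4+\eps^3R .
\end{equation}
If $R\ge108L^4$, set $\eps'=\max\{\eps,(108L^4/R)^{1/3}\}$, $m=\lfloor\eps'N/2\rfloor$ and $d=\lfloor p^2\bar s/L\rfloor$. Since $R\le N$, we have $\eps'\ge N^{-1/3}$ and $\eps'N\ge6$. Hence $\eps'/3\le p\le\eps'/2$ and $v=m$. Then $(p^2\bar s)^2/v=p^3R$ lies between $4L^4$ and $108L^4+\eps^3R$, and \eqref{eq:param} follows.

If $R<108L^4$, set $v=\lfloor\bar s^2/(216L^4)\rfloor<N/2$, $m=N-v$ and $d=\lceil L\sqrt v\rceil$. For $s_0$ large we have $v\ge\bar s^2/(432L^4)\ge4L^4$. Thus $\bar s/(21L)\le d\le2L\sqrt v\le\min\{v/L,\bar s/(2L)\}$. As $p\ge1/2$, this gives \eqref{eq:param} again.

In both cases $d\ge L$, and $d\to\infty$ as $\bar s\to\infty$. Fix any set $A$ of size $m$.

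\underline{2nd step: placing the thresholds.}
Let $\sJ$ be the set of $j$ with $N/8\le a_j$, $a_{j+1}\le7N/8$ and $a_{j+1}-a_j\ge\bar s/4$. The blocks inside $[N/8,7N/8]$ have total size at least $N/2$, and those smaller than $\bar s/4$ have total size at most $N/4$. Hence $b_j=p(a_{j+1}-a_j)$ satisfies
\[
\sum_{j\in\sJ}b_j\ge\frac m4,\qquad b_j\ge\frac{p\bar s}4\ge\frac{Ld}4\quad(j\in\sJ).
\]
Let $\omega(y)=(d-|y|)_+/d^2$, a probability mass function on $\Z$, and let $k_j=\lfloor pa_j\rfloor$. For a constant $\theta\in(0,1/4]$, to be chosen, define
\[
\mu_k=\frac\theta K\sum_{j\in\sJ}\omega(k-k_j),\qquad T_\mu=\sum_k\mu_kT_{A,k}.
\]
The $j$-th term of $\mu$ is supported where $|k-pa_j|<d$. These supports are disjoint and lie in $[m/10,9m/10]$. Thus $\sum_k\mu_k\le\theta$ and $\mu_k\le\theta/(Kd)$. By Lemma~\ref{lem:threshold} and \eqref{eq:param},
\begin{equation}\label{eq:delta}
\delta_n:=\Delta f_{T_\mu}(n)\le\frac{p^2\theta}{Kd}\le\frac{21L\theta}N .
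\end{equation}

\underline{3rd step: the error follows the excursion.}
We have $E_{T_\mu}(\bz)=\frac\theta K\sum_{j\in\sJ}\bar e_j$, where $\bar e_j=\sum_k\omega(k-k_j)e_k$. Fix $j\in\sJ$, and consider only $k$ with $|k-pa_j|<d$.

On $\Omega_+$ we have $Y_{a_j}\ge k$, so $e_k\le Y_{a_j}-k\le7d$. On $\Omega_-$ we have $Y_{a_j}<k$, so $e_k\ge Y_{a_{j+1}}-k\ge b_j-7d$. Note that $7d\le b_j/30$.

To locate the mean, let $\Omega_0=\{W^*\le d/4\}$. On this event $e_k\le b_j+2d$ for all the $k$ considered. In addition, $e_k\le2d$ if $k\le k_j-d/4$, and $e_k\ge b_j-2d$ if $k\ge k_j+d/4+1$. Each of these two ranges has $\omega$-mass at least $\frac12(\frac34-\frac2d)^2\ge\frac14$. Therefore
\[
\tfrac14b_j-2d\le\bar e_j\le\tfrac34b_j+2d\qquad\text{on }\Omega_0 .
\]
On the whole space, $0\le e_k\le ps_{\max}+2W^*\le4\Gamma b_j+2W^*$. Lemma~\ref{lem:tube} gives $\Pr(\Omega_0^c)\le256/L^2$ and $\E[W^*]\le d$. Since $d\le4b_j/L$ and $L=1000\Gamma$, we get $b_j/5\le\E[\bar e_j]\le4b_j/5$.

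It follows that $\mp(\bar e_j-\E[\bar e_j])\ge b_j/6$ on $\Omega_\pm$. Summing over $j$,
\begin{equation}\label{eq:shift}
\mp\big(E_{T_\mu}(\bz)-\E[E_{T_\mu}(\bz)]\big)\ge\frac{\theta p\bar s}{24}\qquad\text{on }\Omega_\pm .
\end{equation}

\underline{4th step: completing the profile.}
Take $\theta=1/(42L\Gamma)$. By \eqref{eq:delta}, the rationals $\mu'_n=\kappa_n/2-\delta_n$ are non-negative. Let
\begin{equation}\label{eq:T0}
T_0=T_\mu+\sum_{n=1}^{N-1}\mu'_nT_{[N],n},
\end{equation}
whose total weight is at most $\theta+1/2\le1$. Let $\pi$ be given by Lemma~\ref{lem:threshold}. The threshold $T_{[N],n}$ contributes to $\Delta f$ only at $n$, where it contributes $1$, and its error does not depend on $\sigma$. So $\Delta f(n)=\frac12\kappa_n\log|\sX|$, and the centred error of $\pi$ is $\log|\sX|$ times that of $T_\mu$. Now \eqref{eq:lower} follows from \eqref{eq:shift}, Lemma~\ref{lem:tube} and \eqref{eq:param}.
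\end{proof}

Using only the thresholds $T_{[N],n}$, with weights $\kappa_n/2$, gives a target with the same $\Delta f$ and no fluctuations at all. The profile therefore cannot reveal whether a target is resonant.

\begin{remark}[Searching among orders]
Suppose one draws $M$ orders and keeps the best. By \eqref{eq:upper} and a union bound, the probability of gaining $\eps\Lambda N/K$ over the mean is at most $4M\exp(-c\eps^3N/K^2)$, for balanced sizes and $\eps\le1$. By \eqref{eq:lower}, on some targets $M=\exp(C(1+\eps^3N/K^2))$ draws achieve a gain of this order with probability at least $1/2$.
\end{remark}

\subsection{The case of a fixed alphabet}

The alphabet in Theorem~\ref{thm:lower} grows with $N$. The next result shows that the phenomenon does not depend on this. Its proof, given in Appendix~\ref{app:four}, replaces the stack of Reed--Solomon layers by one binary code, picked at random from a list. A second bit per token slowly reveals which code was picked.

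\begin{theorem}\label{thm:four}
Let $g$ be a continuous probability density on $[0,1]$ that vanishes exactly at $0$ and $1$. Take a sequence of $\Gamma$-balanced sizes with $N/K\to\infty$, and any $\eps=\eps_N\in(0,1]$. There are distributions $\pi^N$ on $\{0,1,2,3\}^N$ such that
\[
D(\pi^N)\to\tfrac12\log2,\qquad\max_n\Big|\frac{N\Delta f^N(n)}{D(\pi^N)}-g\Big(\frac nN\Big)\Big|\to0,
\]
and \eqref{eq:lower} holds for both signs and all large $N$, with $c,C$ depending only on $\Gamma$ and $g$.
\end{theorem}

\section{Scaling limits for a fixed order}\label{sec:scaling}

Let $\alpha:[0,1]\to[0,1]$ be strictly increasing and of class $C^1$, with $\alpha_0=0$ and $\alpha_1=1$. As in \citep[Sec.~5.2]{LZ}, take $a_k=\lceil N\alpha_{k/K}\rceil$, and consider targets $\pi^N$ with $D(\pi^N)>0$.

\begin{assumption}\label{ass}
There is a continuous $g:[0,1]\to\R_+$ with $\max_n|N\Delta f^N(n)/D(\pi^N)-g(n/N)|\to0$. In addition, $B(\pi^N)=\bigO(D(\pi^N))$.
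\end{assumption}

The first condition is the one imposed in \citep{LZ}. The second excludes the example of Remark~\ref{rem:pair}, and is automatic when the alphabet is fixed and $D(\pi^N)$ stays away from zero. Together they give $\Lambda=\bigO(D(\pi^N))$. Define
\[
Z_{N,K}=\frac{K\,E(\bz)}{N\,D(\pi^N)},\qquad c_\infty=\frac12\int_0^1g(\alpha_t)\dot\alpha_t^2\,\rmd t .
\]
Theorem 12 of \citep{LZ} states that $\E[Z_{N,K}]\to c_\infty$ whenever $K\to\infty$ and $N/K\to\infty$. We can now say when the expectation may be removed.

\begin{theorem}\label{thm:scaling}
In (i) and (ii), let $K=K_N$ satisfy $K\to\infty$ and $N/K\to\infty$.
\begin{enumerate}
\item[(i)] If $K=o(\sqrt N)$, then $Z_{N,K}\to c_\infty$ in $L^2$ for all targets satisfying Assumption~\ref{ass}.
\item[(ii)] Otherwise, there are targets on four letters satisfying Assumption~\ref{ass} for which $Z_{N,K}$ does not converge in probability to any constant.
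\item[(iii)] Let the targets satisfy Assumption~\ref{ass}. Let $I_N$ be intervals of integers with $|I_N|\to\infty$, $\min I_N\to\infty$ and $\max I_N=o(N)$. If $K$ is uniform on $I_N$ and independent of $\sigma$, then $Z_{N,K}\to c_\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $s_{\max}\le1+\|\dot\alpha\|_\infty N/K$, the sizes are $\Gamma$-balanced for some fixed $\Gamma$ and all large $N$. Theorem~\ref{thm:upper} bounds the standard deviation of $Z_{N,K}$ by $\bigO((K^2/N)^{1/3})$, which proves (i).

For (ii), apply Theorem~\ref{thm:four} with $\eps=1$ and $g(u)=6u(1-u)$. Along a subsequence on which $N/K^2$ is bounded, $Z_{N,K}$ deviates from its mean by at least $c$ on each side, with probabilities bounded away from zero. Part (iii) is proved in Appendix~\ref{app:most}.
\end{proof}

In (iii) the length of $I_N$ may grow arbitrarily slowly. A randomization of the number of steps that has no first-order effect on the cost thus restores the scaling limit for every regular target. In that setting, and in (i), minimizing $c_\infty$ over $\alpha$ as in \citep[Prop.~13]{LZ} optimizes the error of the order actually in use.

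\section{Extensions and future work}

The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are far from optimal, and we have not described the possible limit laws of $Z_{N,K}$ at resonance. Our lower bounds require $N/K$ to exceed a constant. On a fixed alphabet they use four letters and a density $g$ vanishing at the endpoints; we do not know whether a binary target with an exactly linear profile can attain \eqref{eq:rate}. Part (iii) of Theorem~\ref{thm:scaling} comes without a rate, and the worst-case fluctuation for a typical $K$ remains open. Finally, the resonant targets are built for the given block sizes. It would be useful to find conditions on $\pi$, necessarily going beyond its profile, that rule out resonance for all $K$.

\appendix

\section{Additional proofs}

\subsection{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Summation by parts in \eqref{eq:phi} gives
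\[
X(\psi)=\sum_{n=1}^{N-1}c_n\phi_n+\sum_{n=1}^{N-1}\frac{\psi(n)\zeta_n}{N-n}.
\]
For $t\le n\le N-1$ let $P_t(n)=\E[\phi_n|\sF_t]=\E[u_{\sigma_{n+1}}(S_n)|\sF_t]$. Then
\begin{equation}\label{eq:mt}
m_t=\sum_{n=t}^{N-1}c_n\big(P_t(n)-P_{t-1}(n)\big)+\frac{\psi(t)\zeta_t}{N-t}.
\end{equation}
We compute the differences in \eqref{eq:mt} exactly. Put
\[
F_t(n)=\E[T(S_n)|\sF_t],\qquad Q_t(n)=\E\big[u_{\sigma_t}(S_{n+1}\setminus\{\sigma_t\})\,\big|\,\sF_t\big],
\]
so that $P_t(n)=F_t(n+1)-F_t(n)$. Both $P_t$ and $Q_t$ are non-decreasing in $n$, with values in $[0,B]$. Both have conditional mean $P_{t-1}(n)$ given $\sF_{t-1}$; for $Q_t$ this follows by exchanging $\sigma_t$ and $\sigma_{n+1}$.

Condition on $\sF_t$, and draw a uniform set of size $n$ containing $S_{t-1}$. The mean of $T$ on this set is $F_{t-1}(n)$. The set avoids $\sigma_t$ with probability $q_n=(N-n)/(N-t+1)$, and is then distributed as $S_{n+1}\setminus\{\sigma_t\}$. Otherwise it is distributed as $S_n$. Hence
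\[
F_{t-1}(n)=(1-q_n)F_t(n)+q_n\big(F_t(n+1)-Q_t(n)\big).
\]
With $\gamma=Q_t-P_t$, this says $F_t(n)-F_{t-1}(n)=q_n\gamma(n)$. Also $F_t(N)=F_{t-1}(N)$. Taking differences in $n$,
\[
P_t(n)-P_{t-1}(n)=q_{n+1}\big(\gamma(n+1)-\gamma(n)\big)-\frac{\gamma(n)}{N-t+1},
\]
where the first term is absent for $n=N-1$.

Let $\beta_n=(Q_t+P_t)(n+1)-(Q_t+P_t)(n)$. Then $|\gamma(n+1)-\gamma(n)|\le\beta_n$ and $\sum_n\beta_n\le2B$. By \eqref{eq:phi},
\[
\E[\beta_n|\sF_{t-1}]=2\big(P_{t-1}(n+1)-P_{t-1}(n)\big)=2\,\E[\xi_{n+1}|\sF_{t-1}].
\]
Since $|\psi(t)|\le\sum_{n\ge t}|c_n|$, equation \eqref{eq:mt} yields
\[
|m_t|\le\sum_{n=t}^{N-2}|c_n|\beta_n+2B\bar c_t,\qquad\bar c_t=\frac1{N-t}\sum_{n=t}^{N-1}|c_n| .
\]
This gives the uniform bound on $m_t$. By Cauchy--Schwarz, $m_t^2\le4B\sum_nc_n^2\beta_n+8B^2\bar c_t^2$. Hardy's inequality $\sum_t\bar c_t^2\le4\sum_nc_n^2$ then gives the bound on $V$. The variance bound follows from $\E[\xi_{n+1}]\le\Lambda/N$.
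\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tube}]
The process $W_n/(N-n)$ is a martingale. With $h=\lfloor N/2\rfloor$, Doob's inequality gives
\[
\E\Big[\max_{n\le h}W_n^2\Big]\le\frac{4N^2}{(N-h)^2}\Var(Y_h)\le16hp\le8m .
\]
Reversing the order covers the remaining $n$, so $\E[(W^*)^2]\le16m$. Replacing $A$ by its complement changes the sign of $W$. This proves the first claim, and allows us to assume $m=v\le N/2$ in the second. We treat $\Omega_+$; the argument for $\Omega_-$ is identical.

Let $n_1=\lceil N/8\rceil$ and $n_2=N-n_1$. These cut the order into three segments, of lengths $N_i\ge N/8$. There are at least $4d^2$ pairs of integer values of $(Y_{n_1},Y_{n_2})$ for which $W_{n_1},W_{n_2}\in[3d,5d]$. For each pair, the numbers $y_i$ of elements of $A$ in the segments satisfy $|y_i-pN_i|\le5d<m/8$. Hence $0<y_i<N_i$ and $y_i\le m$. The pair has probability $\prod_{i=1}^3b(N_i,y_i)/b(N,m)$, where $b(n,y)=\binom nyp^y(1-p)^{n-y}$.

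For $0<y<n$, Stirling's bounds \citep[Lemma 17.5.1]{cover2006} state that
\[
\sqrt{\frac n{8y(n-y)}}\le\binom ny\Big(\frac yn\Big)^y\Big(1-\frac yn\Big)^{n-y}\le\sqrt{\frac n{3y(n-y)}} .
\]
The relative entropy between Bernoulli laws of means $y/n$ and $p$ is at most $(y/n-p)^2/(p(1-p))$, and $N_ip(1-p)\ge m/16$. Therefore $b(N_i,y_i)\ge(8m)^{-1/2}e^{-400d^2/m}$ and $b(N,m)\le m^{-1/2}$. Since $d^2\ge32m$,
\[
\Pr\big(W_{n_1},W_{n_2}\in[3d,5d]\big)\ge\frac{4d^2}{8^{3/2}m}\,e^{-1200d^2/m}\ge2e^{-1200d^2/m}.
\]
Given $Y_{n_1}$ and $Y_{n_2}$, the elements of $A$ are uniformly placed in the middle segment. Apply the first claim to that segment. It shows that $W$ stays within $d$ of its linear interpolation with probability at least $1-16m/d^2\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}: four letters}\label{app:four}

We keep $A,d,\mu,\delta$ from the first three steps of the proof of Theorem~\ref{thm:lower}, with $\theta\le1/4$ now chosen so that $21L\theta\le\frac12\min_{[1/16,15/16]}g$. Recall that $d\to\infty$ and $m\ge N^{2/3}/3$. Let $n_0=\lceil N^{0.95}\rceil$. All estimates below are uniform in the indices and sets involved, and $N$ is large.

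\underline{1st step: an ideal set function.}
The increments of $\mu$ are at most $\theta/(Kd^2)$. By Lemma~\ref{lem:threshold},
\[
\delta_n=\Pr(\sigma_1,\sigma_2\in A)\,\E\big[\mu_{1+Y'_{n-1}}\big],
\]
where $Y'$ is the analogue of $Y$ for $N-2$ items of which $m-2$ are in $A$. Thus, by \eqref{eq:delta},
\begin{equation}\label{eq:lip}
|\delta_{n+1}-\delta_n|\le\frac{p^2\theta}{Kd^2}=o(1/N).
\end{equation}
The variable $Y'_{n-1}$ has mean $pn+\bigO(1)$ and variance at most $m$, while $\mu$ is supported in $[m/10,9m/10]$. Chebyshev's inequality therefore gives $\delta_n=o(1/N)$ for $n\notin[N/16,15N/16]$.

Set $\mu'_n=(g(n/N)/(2N)-\delta_n)_+$ for $2n_0\le n\le N-1$, and $\mu'_n=0$ for all other $n\in\Z$. Using $g(0)=g(1)=0$ and the choice of $\theta$, we get
\[
\delta_n+\mu'_n=\frac{g(n/N)}{2N}+o(1/N),\qquad|\mu'_{n+1}-\mu'_n|=o(1/N),\qquad\sum_k(\mu_k+\mu'_k)\le1 .
\]
Define $T_0$ by \eqref{eq:T0} with these weights.

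For $y\in\Z$ let $\tau(y)=\E[\log(2^y(1+\Pi))]$, with $\Pi$ a Poisson variable of mean $2^{-y}$. Then $\eta(y)=\tau(y)-y_+\log2$ lies in $[0,2^{-|y|}]$. For $y\ge0$ this follows from $0\le\log(1+\Pi)\le\Pi$. For $y<0$ it follows from Jensen's inequality, applied to $1+\Pi$ and to its reciprocal, whose mean is at most $2^y$. Define
\begin{align*}
\tilde T(S)&=\sum_k\mu_k\,\tau(|S\cap A|-k)+\sum_k\mu'_k\,\tau(|S|-k)\\
&=\log2\cdot T_0(S)+(\mu*\eta)(|S\cap A|)+(\mu'*\eta)(|S|).
\end{align*}
Since $\sum_y\eta(y)\le3$, the increments of $\mu*\eta$ are at most $3\theta/(Kd^2)$. By \eqref{eq:chain}, this term contributes at most $6m\theta/(Kd^2)=o(p\bar s)$ to $|E_{\tilde T}|$. By \eqref{eq:lip}, it contributes $o(1/N)$ to $\Delta f_{\tilde T}$. The last term contributes a constant to $E_{\tilde T}$ and $o(1/N)$ to $\Delta f_{\tilde T}$. Together with \eqref{eq:shift}, this gives
\begin{equation}\label{eq:ideal}
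\Delta f_{\tilde T}(n)=\frac{\log2}{2N}\,g\Big(\frac nN\Big)+o(1/N),\qquad\mp\big(E_{\tilde T}-\E[E_{\tilde T}]\big)\ge\frac{\theta p\bar s}{40}\quad\text{on }\Omega_\pm .
\end{equation}

\underline{2nd step: one binary code for each threshold.}
Let $A'\subseteq[N]$ and $\sqrt N\le k\le N$. We claim that some law of $\bx'\in\{0,1\}^N$ satisfies
\begin{equation}\label{eq:code}
|S|\log2-H(\bx'_S)=\tau(|S\cap A'|-k)+\bigO(N^{-10})\qquad\text{for all }S\subseteq[N].
\end{equation}
Draw a list of $2^k$ independent uniform words in $\{0,1\}^{A'}$. Let $\bx'_{A'}$ be a uniform entry of the list, and let the other bits be independent and uniform. It suffices to consider $S\subseteq A'$, of size $n$ say. The mean over the list of the left-hand side of \eqref{eq:code} is $\E[\log(2^{n-k}(1+\Pi'))]$, with $\Pi'\sim\mathrm{Bin}(2^k-1,2^{-n})$.

If $n\le k/2$, this mean and $\tau(n-k)$ both lie in $[0,2^{-k/2}]$. For $n>k/2$ we use the bound $d_{\mathrm{TV}}(\mathrm{Bin}(M,q),\mathrm{Poisson}(Mq))\le q$ of \citep{barbour1984}. It lets us couple $\Pi'$ to a Poisson variable $\Pi$ of mean $2^{k-n}$ with $\Pr(\Pi\ne\Pi')\le2^{1-n}$. Both $\log(1+\Pi)$ and $\log(1+\Pi')$ have $L^2$ norm $\bigO(N)$. By Cauchy--Schwarz, the mean differs from $\tau(n-k)$ by $\bigO(N2^{-k/4})$.

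Changing one word of the list changes $H(\bx'_S)$ by at most $2k2^{-k}$. By McDiarmid's inequality, $H(\bx'_S)$ deviates from its mean by more than $2^{-k/4}$ with probability at most $2\exp(-2^{k/2}/(2k^2))$. A union bound over the $2^N$ sets $S$ proves the claim.

\underline{3rd step: mixing the codes.}
There are at most $2N$ thresholds of positive weight in $T_0$, and each has $k\ge\sqrt N$. Label them by distinct elements of $\{1,\dots,2N\}$. Draw a label $J$ according to the weights, with $J=0$ receiving the remaining mass. Given $J$, draw $\bx'$ from the corresponding law \eqref{eq:code}, or uniformly if $J=0$. Then
\begin{equation}\label{eq:givenJ}
H(\bx'_S|J)=|S|\log2-\tilde T(S)+\bigO(N^{-10}).
\end{equation}
Fix a prime $P\in(2N,4N)$ and let $\beta=N^{-3/8}$. Given $J$, and independently of $\bx'$, draw independent bits $x''_i$ of mean $\frac12+\beta\{iJ/P\}$, where braces denote the fractional part. Let $\pi^N$ be the law of the tokens $x_i=(x'_i,x''_i)$, and let $T$ be its set function from Section~\ref{sec:decomp}. We claim that
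\begin{equation}\label{eq:close}
\nabla_{ij}T(S)=\nabla_{ij}\tilde T(S)+\bigO(N^{-3/2})\qquad\text{if }|S|\ge n_0\text{ or }|S\cap A|\le m/20 .
\end{equation}

Suppose first that $|S|\ge n_0$. For two different labels $J_1,J_2$, the residues $i(J_1-J_2)$ modulo $P$ are distinct as $i$ varies. Hence
\[
\beta^2\sum_{i\in S}\big(\{iJ_1/P\}-\{iJ_2/P\}\big)^2\ge c'\beta^2\frac{|S|^3}{N^2}\ge c'N^{0.1}
\]
for a universal $c'>0$. The Bhattacharyya coefficient of two Bernoulli laws with means $a,b$ is at most $e^{-(a-b)^2/2}$. So the maximum likelihood estimate of $J$ from $\bx''_S$ errs with probability at most $2N\exp(-c'N^{0.1}/2)$, and Fano's inequality gives $H(J|\bx_S)=\bigO(N^{-10})$. Therefore
\[
H(\bx_S)=H(J)+H(\bx'_S|J)+\sum_{i\in S}H(x''_i|J)+\bigO(N^{-10}).
\]
The operator $\nabla_{ij}$ annihilates constants and sums over $i\in S$, so \eqref{eq:close} follows from \eqref{eq:givenJ}.

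Suppose next that $|S|<n_0$ and $|S\cap A|\le m/20$, and let $S'\subseteq S\cup\{i,j\}$. Every argument of $\tau$ that has positive weight in $\tilde T(S')$ is at most $-\sqrt N$, so $\tilde T(S')=\bigO(N^{-10})$. By conditional independence,
\[
H(\bx'_{S'}|J)\le H(\bx'_{S'}|\bx''_{S'})\le|S'|\log2 .
\]
With \eqref{eq:givenJ}, this gives $\nabla_{ij}T(S)=I(x''_i;x''_j|\bx''_S)+\bigO(N^{-10})$. Given any value of $\bx''_S$, the bits $x''_i,x''_j$ have covariance at most $\beta^2$ in absolute value, and variances at least $1/5$. Their mutual information is bounded by the $\chi^2$-divergence from the product law, which is their squared correlation. It is therefore $\bigO(\beta^4)=\bigO(N^{-3/2})$, and \eqref{eq:close} is proved.

\underline{4th step: conclusion.}
On the event $\mathcal G=\{Y_{n_0}\le m/20\}$, every $S_n$ satisfies the condition in \eqref{eq:close}. A union bound over subsets of $A$ gives
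\[
\Pr(\mathcal G^c)\le2^m(n_0/N)^{m/20}\le e^{-2m}.
\]
Both $\nabla_{ij}T$ and $\nabla_{ij}\tilde T$ are bounded by a constant everywhere. So \eqref{eq:functionals} gives $\Delta f^N=\Delta f_{\tilde T}+\bigO(N^{-3/2})$, and the claims on $D(\pi^N)$ and on the profile follow from \eqref{eq:ideal}.

The sum defining $E_T$ has at most $Ns_{\max}$ terms. Thus $|E(\bz)-E_{\tilde T}(\bz)|$ is $\bigO(\bar sN^{-1/2})=o(p\bar s)$, both on $\mathcal G$ and in expectation. By \eqref{eq:ideal}, $\mp(E(\bz)-\Ef)\ge\theta p\bar s/50$ on $\Omega_\pm\cap\mathcal G$. Finally, Lemma~\ref{lem:tube} and $d\le v/L$ give $\Pr(\Omega_\pm)\ge e^{-m}$, so that $\Pr(\Omega_\pm\cap\mathcal G)\ge\frac12\Pr(\Omega_\pm)$. Together with Lemma~\ref{lem:tube} and \eqref{eq:param}, this proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:scaling}(iii): almost all numbers of steps}\label{app:most}

Divide all entropies by $D(\pi^N)$. Then $\sum_n\E[\xi_n]=1$, $\E[\xi_n]=\bigO(1/N)$ and $B=\bigO(1)$. The convergence $\E[Z_{N,K}]\to c_\infty$ holds along every sequence $K\in I_N$, and hence uniformly on $I_N$. It remains to show that $Z_{N,K}-\E[Z_{N,K}]\to0$ in probability. We write $\|x\|$ for the distance from $x$ to $\Z$.

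\underline{1st step: a measure that does not depend on $K$.}
Let $t_n=\alpha^{-1}((n-1)/N)$ and $\nu_N=\sum_n\xi_n\delta_{t_n}$. If $\varphi$ is Lipschitz on $[0,1]$ with $\varphi(1)=0$, Lemma~\ref{lem:linear} gives $\Var(X(\varphi(\cdot/N)))=\bigO(1/N)$. Any continuous function is within $\eta$ of such a $\varphi$ on $[0,1-\eta]$, with a difference on $[1-\eta,1]$ that is bounded independently of $\eta$. Since $\E[\xi_n]=\bigO(1/N)$, it follows that $\sum_n\xi_n\delta_{n/N}$ converges weakly, in probability, to $g(u)\,\rmd u$. As $\alpha^{-1}$ is continuous, $\nu_N$ and $\E[\nu_N]$ converge in the same sense to the atomless measure $\nu=g(\alpha_t)\dot\alpha_t\,\rmd t$.

\underline{2nd step: reduction to Fourier coefficients.}
We have $a_k\ge n$ if and only if $k>Kt_n$. Since $\dot\alpha$ is uniformly continuous,
\[
\frac KN\rho(n)=\dot\alpha_{t_n}h(Kt_n)+o(1),\qquad h(x)=1-\{x\},
\]
uniformly in $n$ and $K\in I_N$. By Proposition~\ref{prop:decomp}, $\frac KN\|E(\bz)-X(\rho)\|_{L^2}=\bigO(\sqrt{K/N})$. It is thus enough to prove that $U_K(h)\to0$ in probability, where
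\[
U_K(h)=\int\dot\alpha_t\,h(Kt)\,\rmd(\nu_N-\E[\nu_N])(t).
\]
Given $\eta>0$, take a Fej\'er mean $h_\eta$ of $h$ with $|h-h_\eta|\le\eta$ on $\{\|x\|>\eta\}$ and $|h-h_\eta|\le1$ everywhere. The set $\{t\in[0,1]:\|Kt\|\le\eta\}$ consists of at most $K+1$ intervals. Each contains at most $1+2\eta\|\dot\alpha\|_\infty N/K$ of the points $t_n$. Hence $\E|U_K(h-h_\eta)|=\bigO(\eta+K/N)$. We are left with the functions $h(x)=\mathrm e(jx)$, $j\in\Z$, where $\mathrm e(x)$ is the complex exponential of period one.

\underline{3rd step: averaging over $K$.}
The case $j=0$ follows from the first step. Let $j\ne0$ and $\bar\nu_N=\nu_N+\E[\nu_N]$. Expand the square and sum the geometric series over $I_N$. For any fixed $M\le|I_N|$, this gives
\[
\frac1{|I_N|}\sum_{K\in I_N}|U_K(\mathrm e(j\,\cdot))|^2\le\|\dot\alpha\|_\infty^2\iint\min\Big\{1,\frac1{2M\|j(t-t')\|}\Big\}\,\rmd\bar\nu_N(t)\,\rmd\bar\nu_N(t').
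\]
The integrand is continuous, so the double integral converges in probability to the same integral against $4\,\nu\otimes\nu$. As $M\to\infty$, that limit tends to $4(\nu\otimes\nu)\{j(t-t')\in\Z\}$, which is zero because $\nu$ has no atoms. The left-hand side therefore tends to zero in probability. Markov's inequality in $K$, conditionally on $\sigma$, completes the proof. \qed

\end{document}
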